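# Matching Bounds on the Safety Margin of Phase-Type Models for Positive Semi-Markov Jump Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how reliably a Markov model can certify the mean decay rate of a positive semi-Markov jump linear system. Suppose that all modes share a sojourn law of mean one, and that this law is replaced by a phase-type law with $r$ phases, chosen independently of the system matrices. We determine the largest amount by which the best such model overestimates the decay rate of an $n$-dimensional system. For a log-concave sojourn density with standard deviation $\nu$, this amount is
$$\log\max\Big\{1,\ \min\Big\{\frac1{\nu\sqrt r},\frac{\sqrt n}{r^{1/4}}\Big\}\Big\}$$
up to an additive absolute constant. For a constant sojourn time and $n\ge4$, it is within constant factors of $\log(1+n^2/r)$, so $\Theta(n^2/\varepsilon)$ phases are necessary and sufficient for a margin $\varepsilon\le1$. No bound on the matrices is assumed. The proofs use a cyclic construction and two inequalities for impulse responses of positive systems.

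## 1. Introduction

Positive Markov jump linear systems describe populations and epidemics in random environments, and their decay rates can be optimized by geometric programming [1]. Their sojourn times, however, must be exponential. Ogura and Martin [2] characterized mean stability for general bounded sojourn times. Building on this, Zhao, Ogura and Sugimoto [3] showed that optimizing the decay rate remains a convex problem. Their constraint is obtained as a limit of spectral radii of posynomial matrices, so it is not given as a finite geometric program. In their example, Weibull sojourn times of shape greater than one give faster decay than exponential ones of the same mean. If this were typical, a Markov design would be safe.

The natural way to improve the formulation of [3] to a finite geometric program is to replace the sojourn law by a phase-type law, which makes the system Markov again. Phase-type models are used in this way for stability analysis [4] and optimal control [5]. They converge as the number of phases grows, but Jafari and Savla [5] point out that the required number may be very large. We know of no earlier bound on the error in the decay rate that is uniform in the system matrices.

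The closest quantitative results concern the shape of a single distribution. Among laws with $r$ phases and a given mean, the Erlang law has the least variance [6] and is least in the convex order [7]. O'Cinneide [8] raised further extremal questions about the densities $g$ of these laws. The steepest increase property [8, 9] gives $tg(t)\le r$. For $r$-state chains in discrete time, Norris, Peres and Zhai [10] bound the probability that a hitting time equals $t$ by $r/t$ in general, and by $\sqrt{2r}/t$ for reversible chains and $t\ge4r+4$.

Here we find the safety margin that a phase-type model needs, up to absolute constants, for log-concave and for constant sojourn times. The lower bounds hold for every phase-type law and use only two modes. They show that the number of phases must in general be quadratic in the state dimension. The upper bounds show that such a number suffices, however fast the subsystems are.

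The main tools are a lower bound on the second logarithmic derivative of a positive impulse response (Lemma 12) and a bound on its height by a local average (Lemma 13). Three ideas are borrowed. Directed cycles are the classical extremal examples for oscillation in Markov chains [11]. Cycle decompositions are a known source of sector inequalities [12]. The differential inequality in Lemma 13 follows the pattern of Nash's argument [13].

Section 2 formulates the problem and states the results, Section 3 proves them, and Section 4 evaluates the construction in a population model.

### Notations

The letters $C$ and $c$ denote positive absolute constants, which may change from line to line. Inequalities between matrices are entrywise. A square matrix is Metzler if its off-diagonal entries are nonnegative, and $\rho$ denotes the spectral radius.

All laws are probability laws on $(0,\infty)$. We write $D$ for the point mass at $1$, and $\mathrm{Er}_r$ for the Erlang law with $r$ phases and mean one. The set $\mathrm{PH}_r$ consists of the laws of absorption times of continuous-time Markov chains with at most $r$ transient states. Finally,
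$$\omega(t)=t-1-\log t,$$
so that $(t-1)^2/4\le\omega(t)\le(t-1)^2$ for $|t-1|\le1/2$.

## 2. Main results

Consider the system
$$\frac{dx}{dt}=A_{\sigma(t)}x(t),\qquad x(0)=x_0\in\mathbb R^n_+, \tag{1}$$
where $A_1,\dots,A_N$ are Metzler. The signal $\sigma$ is a semi-Markov process whose embedded chain has transition probabilities $p_{ij}$. Its sojourn times have a common law $F$ and are independent of each other and of the embedded chain. The first sojourn starts at time zero.

**Definition 1.** The *decay rate* of (1), which may be negative, is
$$\gamma_F=-\sup_{x_0\ne0,\ \sigma(0)}\ \limsup_{t\to\infty}\frac{\log E\|x(t)\|}{t}.$$

**Definition 2.** The *safety margin* of a model law $G$ for the true law $F$ is
$$\Delta_n(F,G)=\sup\,(\gamma_G-\gamma_F),$$
where the supremum runs over all $N$, all $(p_{ij})$, and all $n\times n$ Metzler matrices $A_1,\dots,A_N$.

Thus a design with decay rate $\bar\gamma+\Delta_n(F,G)$ in the model has true decay rate at least $\bar\gamma$, and no smaller margin works for all systems. Zero matrices show that $\Delta_n\ge0$. When $G\in\mathrm{PH}_r$, the model is a positive Markov jump linear system with at most $Nr$ modes.

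**Problem 3.** Given $F$, $n$ and $r$, determine
$$\Delta_{n,r}(F)=\inf_{G\in\mathrm{PH}_r}\Delta_n(F,G).$$

The first result is stated under the following assumption. After a choice of time unit, it covers uniform laws, and gamma and Weibull laws of shape at least one, truncated or not.

**Assumption 4.** The law $F$ has a log-concave density, mean one and standard deviation $\nu$.

**Theorem 5.** *Let Assumption 4 hold, let $n,r\ge1$, and put*
$$\Lambda=\log\max\Big\{1,\ \min\Big\{\frac1{\nu\sqrt r},\frac{\sqrt n}{r^{1/4}}\Big\}\Big\}.$$
*Then*
$$\Lambda-C\le\Delta_{n,r}(F)\le\Lambda+C.$$
*The lower bound holds already for two alternating modes. For $r=1$, the upper bound holds with the exponential law of mean one.*

For a constant sojourn time we can also treat small margins.

**Theorem 6.** *Let $n,r\ge1$ and $\ell=\log(1+n^2/r)$.*

*(a) If $n\ge4$, then every $G\in\mathrm{PH}_r$ satisfies*
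$$\Delta_n(D,G)\ge\max\{c\ell,\ \ell/4-C\},$$
*already for two alternating modes.*

*(b) The Erlang law satisfies*
$$\Delta_n(D,\mathrm{Er}_r)\le\min\{8n^2/r,\ \ell/4+C\}.$$

*(c) If $F$ is any law supported in $[1,T]$ and $r\ge2T$, then $\Delta_{n,r}(F)\le32Tn^2/r$.*

*In particular, for $n\ge4$ and $0<\varepsilon\le1$, the least $r$ with $\Delta_{n,r}(D)\le\varepsilon$ lies between $cn^2/\varepsilon$ and $Cn^2/\varepsilon$.*

**Remark 7.** Take a Weibull law of shape $k\ge1$, possibly truncated at or beyond its scale parameter, and rescale it to mean one. Then $\nu$ is of order $1/k$. For the comparison with the Markov case made in [3], Theorem 5 therefore gives
$$\Delta_n(F,\mathrm{Er}_1)=\log\min\{k,\sqrt n\}+O(1).$$
So the stabilizing effect of a large shape seen in that example can be reversed, by this amount and no more.

**Remark 8.** Only overestimation can be bounded uniformly. Let $n=1$, and let $A_1=0$ and $A_2=-a$ alternate. If $F$ has bounded support, Lemma 9 below gives $\gamma_F\to\infty$ as $a\to\infty$. For a phase-type $G$, the rate $\gamma_G$ stays bounded, because the probability of not having switched decays only exponentially. The exact program of [3] can thus certify arbitrarily faster decay than a fixed Markov model.

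## 3. Proof

We first reduce the problem to scalar inequalities for impulse responses. We then prove two such inequalities, construct responses that nearly attain them, and deduce the theorems.

### 3.1 Reduction to impulse responses

Let $\mathcal H_n$ be the set of functions
$$h(t)=u_0^\top e^{Bt}v_0,$$
where $B$ is an $n\times n$ Metzler matrix and $u_0,v_0\ge0$. It contains the density of every law in $\mathrm{PH}_n$. Let $\mathcal C_n$ be the set of finite sums of such functions in which each $e^{Bt}$ is bounded on $t\ge0$.

As in [2, 3], let $\mathcal A_F(\lambda)$ be the matrix with $(i,j)$-block
$$p_{ji}\int e^{(A_j+\lambda I)t}\,dF(t).$$
Its entries lie in $[0,\infty]$, and we use the convention $0\cdot\infty=0$. The next lemma is the criterion of those papers. We include a proof because our laws need not have bounded support.

**Lemma 9.** *If $\lambda<\gamma_F$, then $\sum_{k\ge0}\mathcal A_F(\lambda)^k$ is finite. If this series is finite, then $\lambda\le\gamma_F$.*

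*Proof.* Let $0=t_0<t_1<\cdots$ be the transition times, and put
$$\mu_{k,i}(d\tau)=E\big[e^{\lambda t_k}x(t_k);\ t_k\in d\tau,\ \sigma(t_k)=i\big].$$
The total mass of $\mu_{k,i}$ is the $i$th block of $\mathcal A_F(\lambda)^k\xi$, where $\xi$ has $x_0$ in block $\sigma(0)$ and zeros elsewhere. With $T_i(t)=e^{(A_i+\lambda I)t}F((t,\infty))$, we have
$$e^{\lambda t}E[x(t)]=\sum_{k,i}\int_{[0,t]}T_i(t-\tau)\,\mu_{k,i}(d\tau). \tag{2}$$
If $\lambda<\gamma_F$, the left side is integrable. Each matrix $\int_0^\infty T_i$ is nonnegative with positive diagonal, so the series is finite.

Conversely, suppose that the series is finite, and let $a$ be the spectral abscissa of $A_i+\lambda I$. Since $e^{at}\le\|e^{(A_i+\lambda I)t}\|$, we have $\int e^{at}dF<\infty$. Hence $e^{at}F((t,\infty))$ is bounded, and $T_i$ grows at most polynomially. The same then holds for (2). As $x(t)\ge0$, this gives $\lambda\le\gamma_F$. ∎

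**Lemma 10.** *Let $\delta\ge0$.*

*(a) If $\int e^{-\delta t}h\,dF\le\int h\,dG$ for all $h\in\mathcal H_n$, then $\Delta_n(F,G)\le\delta$.*

*(b) If $2m\le n$ and $\int e^{-\delta t}h\,dF>\int h\,dG$ for some $h\in\mathcal C_m$, then some $n$-dimensional system with two alternating modes has $\gamma_G\ge0$ and $\gamma_F\le-\delta$.*

*Proof.* (a) The entries of $e^{(A_j+\lambda I)t}$ belong to $\mathcal H_n$. Hence $\mathcal A_F(\lambda-\delta)\le\mathcal A_G(\lambda)$, and Lemma 9 applies.

(b) The strict inequality holds for some summand $h=u_0^\top e^{Bt}v_0$. Rescale $v_0$ so that
$$\int h\,dG<1<\int e^{-\delta t}h\,dF.$$
Define
$$A_1=\begin{pmatrix}B&\kappa v_0u_0^\top\\0&-\kappa I\end{pmatrix},\qquad A_2=\begin{pmatrix}-\kappa I&0\\ \kappa v_0u_0^\top&B\end{pmatrix}. \tag{3}$$
The off-diagonal block of $e^{A_it}$ is $\int_0^t\kappa e^{-\kappa s}e^{B(t-s)}ds\;v_0u_0^\top$. It is bounded uniformly in $t$ and $\kappa>0$. For $t>0$ it tends to $e^{Bt}v_0u_0^\top$ as $\kappa\to\infty$.

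Fix $\lambda\le0$ and put $H=\int e^{(B+\lambda I)t}dF$. By dominated convergence, the matrices $\int e^{(A_i+\lambda I)t}dF$ tend to
$$\begin{pmatrix}H&Hv_0u_0^\top\\0&0\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}0&0\\Hv_0u_0^\top&H\end{pmatrix}.$$
Their product has spectral radius $(u_0^\top Hv_0)^2$. Therefore $\rho(\mathcal A_F(\lambda))\to\int e^{\lambda t}h\,dF$, and likewise for $G$. Adding $n-2m$ decoupled states with diagonal entry $-\kappa$ does not change these limits.

For large $\kappa$ we obtain $\rho(\mathcal A_G(0))<1<\rho(\mathcal A_F(-\delta))$. Lemma 9 finishes the proof. ∎

### 3.2 Two inequalities for impulse responses

A *flow* is a family $J_{kl}\ge0$ indexed by the pairs $k\ne l$ in $\{1,\dots,n\}$. Its energy form is
$$\mathcal E(\psi)=\sum_{k\ne l}J_{kl}(\psi_l-\psi_k)^2.$$
The following sector inequality depends on the size of the support of $\phi$ rather than on $n$. This is the source of the square root in Lemma 13.

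**Lemma 11.** *Suppose that $d_k\ge\max\{0,\sum_{l\neq k}(J_{kl}-J_{lk})\}$ and that $\phi$ has at most $m$ nonzero entries. Then, for every $\psi$,*
$$\Big|\sum_{k\ne l}J_{kl}\phi_k(\psi_l-\psi_k)\Big|\le\Big(2m\sqrt{\mathcal E(\phi)}+\Big(m\sum_kd_k\phi_k^2\Big)^{1/2}\Big)\sqrt{\mathcal E(\psi)}.$$

*Proof.* By the flow decomposition theorem [14], $J$ is a nonnegative combination of unit flows along simple cycles and simple paths. The paths starting at $k$ have total weight at most $d_k$.

Consider one path, with initial vertex $k_0$ and energy form $\mathcal E_0$. The vector $\phi$ changes along at most $2m$ of its edges. Hence $|\phi_k|\le|\phi_{k_0}|+\sqrt{2m\mathcal E_0(\phi)}$ on the path. At most $m$ edges start in the support of $\phi$, so the path contributes at most
$$\Big(|\phi_{k_0}|+\sqrt{2m\mathcal E_0(\phi)}\Big)\sqrt{m\mathcal E_0(\psi)}$$
in absolute value.

A cycle satisfies the same bound without the term $|\phi_{k_0}|$. If it has a vertex outside the support, we start there. Otherwise it has at most $m$ edges, and we may subtract $\phi_{k_0}$ from $\phi$, because the increments of $\psi$ around the cycle sum to zero.

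Summing with the weights and applying the Cauchy–Schwarz inequality proves the lemma. ∎

Our flows arise as follows. Suppose that $\dot U=B^\top U$, $\dot V=BV$ and $\dot W=BW$, with $U,V>0$. Evaluate $U,\dot U$ at $s$, and evaluate $V,W,\dot V,\dot W$ at $1-s$. Put
$$\pi_k=U_kV_k,\qquad J_{kl}=U_kB_{kl}V_l,\qquad y_k=W_k/V_k.$$
Direct differentiation gives
$$\frac{d\pi_k}{ds}=\dot U_kV_k-U_k\dot V_k=\sum_{l\ne k}(J_{lk}-J_{kl}), \tag{4}$$
$$\frac{d}{ds}\sum_k\pi_ky_k^2=\sum_{k,l}U_kB_{kl}V_l\,(y_l^2-2y_ky_l+y_k^2)=\mathcal E(y), \tag{5}$$
$$U_k\dot W_k=\sum_{l\ne k}J_{kl}(y_l-y_k)+U_k\dot V_ky_k. \tag{6}$$

For $h\in\mathcal H_n$, write $u(t)=e^{B^\top t}u_0$ and $v(t)=e^{Bt}v_0$, so that $h(s+t)=\sum_ku_k(s)v_k(t)$. A nonzero $h$ is positive on $(0,\infty)$, since $e^{at}h(t)$ has nonnegative Taylor coefficients for large $a$. In the next two proofs we assume $u_0,v_0>0$. The general case follows by passing to a limit.

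**Lemma 12.** *For nonzero $h\in\mathcal H_n$, the function $\log h(t)-8n^2\log t$ is convex on $(0,\infty)$.*

*Proof.* We must show that $t^2(\log h)''(t)\ge-8n^2$. By rescaling time and multiplying $h$ by an exponential, we may assume that $t=1$, $h(1)=1$ and $h'(1)=0$. We may also assume that $h''(1)<0$.

Take $U=u$ and $V=v$, and put $\alpha_k=\dot u_k(s)/u_k(s)$ and $\beta_k=\dot v_k(1-s)/v_k(1-s)$. For $0\le s\le1$,
$$\sum_k\pi_k=1,\qquad\pi_k'=\pi_k(\alpha_k-\beta_k),\qquad\sum_k\pi_k\alpha_k\beta_k=h''(1).$$
Define the positive functions
$$X(s)=\sum_k\pi_k\beta_k^2-h''(1),\qquad Y(s)=\sum_k\pi_k\alpha_k^2-h''(1).$$
By (5) with $W=\dot v$, we have $X'=\mathcal E(\beta)\ge0$. The substitution $(B,u_0,v_0,s)\mapsto(B^\top,v_0,u_0,1-s)$ exchanges $X$ and $Y$. Hence $Y'\le0$, and we may assume that $X(1/2)\ge Y(1/2)$. Then $X\ge Y$ on $[1/2,1]$.

By (4),
$$X=-\sum_k\pi_k'\beta_k=-\sum_{k\ne l}J_{kl}(\beta_l-\beta_k).$$
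Put $d_k=\max\{0,-\pi_k'\}$. Since $X+Y=\sum_k\pi_k(\alpha_k-\beta_k)^2$,
$$\sum_kd_k=\tfrac12\sum_k|\pi_k'|\le\tfrac12\sqrt{X+Y}.$$
Lemma 11 with $\phi\equiv1$ and $m=n$ now gives $X^2\le\frac n2\sqrt{X+Y}\,X'$. Thus $X^{-3/2}X'\ge\sqrt2/n$ on $[1/2,1]$. Integration yields $X(1/2)\le8n^2$. Since $-h''(1)\le X(1/2)$, the lemma follows. ∎

Let $S$ be a positive random variable with mean $t$. A supporting line at $t$ and Jensen's inequality give
$$E[h(S)]\ge h(t)\exp\big(8n^2E[\log(S/t)]\big). \tag{7}$$
If $S=t\pm x$ with equal probabilities and $|x|\le t/(4n)$, the exponential factor is $(1-x^2/t^2)^{4n^2}\ge3/4$. Integrating over $x$, we obtain
$$h(t)\le\frac1\eta\int_{t-\eta}^{t+\eta}h\qquad\text{for }0<\eta\le\frac t{4n}. \tag{8}$$
For longer windows, (8) loses a factor of order $n\eta/t$. The next lemma reduces this loss to its square root.

**Lemma 13.** *For $h\in\mathcal H_n$ and $0<\eta\le t/2$,*
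$$h(t)\le C\sqrt{1+\frac{n\eta}{t}}\ \frac1\eta\int_{t-\eta}^{t+\eta}h(\tau)\,d\tau.$$

*Proof.* Rescale so that $t=1$. Put $w=\eta/12\le1/24$ and $K=\sqrt{1+nw}$. Normalize $h$ by $\int_{1-6w}^{1+6w}h=w$. It suffices to prove that $h(1)\le CK$. We write $\langle\cdot\rangle$ for the average over $x\in[-w,w]$.

*Step 1: smoothing.* Define
$$\chi(x)=\max\big\{0,\ \min\{1,e^{-K(|x|/w-2)}\}-e^{-K}\big\}.$$
This Lipschitz function takes values in $[0,1]$, vanishes outside $[-3w,3w]$, and is at least $1/2$ on $[-2w,2w]$. It satisfies $|\chi'|\le(K/w)(\chi+e^{-K})$ almost everywhere.

For $1/4\le s\le3/4$, put
$$U(s)=\frac1w\int\chi(x)u(s+x)\,dx,\qquad\bar U(s)=\frac1w\int_{-3w}^{3w}u(s+x)\,dx.$$
Define $V$ and $\bar V$ from $v$ in the same way. Then $\dot U=B^\top U$ and $\dot V=BV$. Integration by parts gives $|\dot U_k|\le(K/w)(U_k+e^{-K}\bar U_k)$, and similarly for $V$. The normalization gives
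$$\sum_k\bar U_k(s)\bar V_k(1-s)\le6.$$

Fix $s\in[1/2,3/4]$, and let $\pi$ and $J$ be associated with $U$ and $V$. For $|x|\le w$, put
$$y_k(x)=\frac{v_k(1-s+x)}{V_k(1-s)},\qquad q(x)=\sum_k\pi_ky_k(x)^2.$$
Then
$$\langle y_k\rangle\le1,\qquad\sum_k\pi_ky_k(x)\le1,\qquad y_k(x)\le40K^2. \tag{9}$$
The first bound uses $\chi\ge1/2$. The sum in the second equals $w^{-1}\int\chi(z)h(1+x+z)\,dz$. For the third, apply (8) to $v_k\in\mathcal H_n$ at the time $1-s+x\ge1/5$, with half-width $\min\{w,1/(20n)\}$. The resulting integral is at most $2wV_k(1-s)$.

Put $d_k=|\dot U_k|V_k+U_k|\dot V_k|$. By (4), these numbers are admissible in Lemma 11. They satisfy $d_k\le(2K/w)(\pi_k+e^{-K}\bar U_k\bar V_k)$. Since $K^4e^{-K}$ is bounded, (9) gives
$$Z(x):=\sum_kd_ky_k(x)^2\le\frac{CK}{w}\,(q(x)+1). \tag{10}$$
Finally, put $Q(s)=\langle q\rangle$ and $R(x)=\mathcal E(y(x))$. By (5) with $W=v(\cdot+x)$,
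$$Q'(s)=\langle R\rangle\ge0.$$

*Step 2: a differential inequality for $Q$.* Fix $x\in[-w,w]$. Put $\phi_k=\max\{0,y_k(x)-Q/2\}$, and let $m(x)$ be the size of the support of $\phi$. By (9) and Markov's inequality,
$$\langle m\rangle\le2n/Q.$$
Consider the nonnegative function $\Phi(z)=\sum_k\pi_k\phi_ky_k(z)$ on $[-w,w]$. Again by (9),
$$\Phi(x)\ge q(x)-Q/2,\qquad\int_{-w}^w\Phi\le2w. \tag{11}$$
We have $\mathcal E(\phi)\le R(x)$ and $0\le\phi\le y(x)$. Hence (6) and Lemma 11 give
$$|\Phi'(z)|\le\Big(2m(x)\sqrt{R(x)}+\sqrt{m(x)Z(x)}\Big)\sqrt{R(z)}+\sqrt{Z(x)Z(z)}. \tag{12}$$

Let $R_*(x)$ be the supremum of the averages of $\sqrt R$ over subintervals of $[-w,w]$ with endpoint $x$. Define $Z_*$ from $\sqrt Z$ in the same way. By continuity, $R_*\ge\sqrt R$ and $Z_*\ge\sqrt Z$. The Hardy–Littlewood maximal inequality in $L^2$ and (10) give
$$\langle R_*^2\rangle\le CQ',\qquad\langle Z_*^2\rangle\le\frac{CK}w(Q+1).$$
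Put $\Psi=\sqrt m\,R_*+Z_*$. By (12), the average of $|\Phi'|$ over any such subinterval is at most $2\Psi(x)^2$.

Suppose that $\Phi(x)\ge4$, and choose such a subinterval of length $4w/\Phi(x)\le w$. By (11), it contains a point where $\Phi\le\Phi(x)/2$. Therefore
$$\frac{\Phi(x)}2\le\frac{4w}{\Phi(x)}\cdot2\Psi(x)^2,$$
that is, $\Phi(x)\le4\sqrt w\,\Psi(x)$. So for every $x$,
$$q(x)\le Q/2+4+4\sqrt w\,\Psi(x).$$
Averaging and applying the Cauchy–Schwarz inequality, we get
$$Q\le8+C\sqrt{nwQ'/Q}+C\sqrt{K(Q+1)}.$$
Since $nw\le K^2$, there is an absolute constant $C_1$ such that
$$Q\ge C_1K\quad\Longrightarrow\quad Q'\ge cQ^3/K^2.$$

*Step 3: integration.* If $Q(1/2)\ge C_1K$, then monotonicity gives $(Q^{-2})'\le-c/K^2$ throughout $[1/2,3/4]$. Hence $Q(1/2)^{-2}\ge c/K^2$. In either case, $Q(1/2)\le CK$.

Now evaluate $U$ and $V$ at $1/2$. The bound just proved and its counterpart for $(B^\top,v_0,u_0)$ read
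$$\Big\langle\sum_k\frac{U_k}{V_k}\,v_k(\tfrac12+x)^2\Big\rangle\le CK,\qquad\Big\langle\sum_k\frac{V_k}{U_k}\,u_k(\tfrac12-x)^2\Big\rangle\le CK.$$
Since $h(1)=\sum_ku_k(\frac12-x)v_k(\frac12+x)$ for each $x$, the Cauchy–Schwarz inequality gives $h(1)\le CK$. ∎

Taking $\eta=t/2$ shows that the density $g$ of any law in $\mathrm{PH}_r$ satisfies
$$g(t)\le C\sqrt r/t. \tag{13}$$
We will apply Lemma 13 to the system for the upper bounds, and (13) to the model for the lower bounds.

### 3.3 A cyclic construction

The response of a directed cycle has a peak after every lap, and a phase-type law could place its mass on those peaks. We therefore add the responses of cycles with many different speeds, all timed to peak near $t=1$. Only the common peak survives.

**Lemma 14.** *Let $m$ and $M$ be positive integers with $1024\le M\le m^2$. There is a function $P=P_0+P_1\in\mathcal C_m$, with $P_0,P_1\ge0$, such that:*

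*(i) $P_0(1)\le1$, and $P_0(t)\le P_0(1)e^{1-t-M\omega(t)}$ for all $t>0$;*

*(ii) $P_0(t)\ge c$ for $|t-1|\le2/\sqrt M$;*

*(iii) $P_1(t)\le C\sqrt M/m$ for all $t>0$;*

*(iv) $P_0''(t)\le-cM$ and $P_1''(t)\le CM^{3/2}/m$ for $|t-1|\le1/(4\sqrt M)$.*

*Proof.* For fixed $t>0$, let $(X_L)_{L\ge0}$ be the random walk from zero whose steps are distributed as $\mathrm{Poisson}(t)-1$. Define
$$P(t)=\frac{e^{1-t}}{\sqrt M}\sum_{L=M+1}^{2M}\Pr(X_L\in m\mathbb Z).$$
The $L$th probability equals $\Pr(\mathrm{Poisson}(Lt)\equiv L\bmod m)$. This is an entry of $e^{L(\Pi-I)t}$, where $\Pi$ is the cyclic shift of order $m$. Hence $P\in\mathcal C_m$. Let $P_0$ be the contribution of the events $X_L=0$, and let $P_1$ be the rest.

We have $\Pr(X_L=0)=a_Le^{-L\omega(t)}$, where $a_L=L^Le^{-L}/L!$. Stirling's formula gives $\frac13L^{-1/2}\le a_L\le L^{-1/2}$. This proves (i) and (ii).

For (iii), put $X^*=\max_{L\le2M}|X_L|$ and
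$$\Gamma=\sum_{L=0}^{2M}\Pr(X_L=0)\le1+C\min\{\sqrt M,\ \omega(t)^{-1/2}\}.$$
The Markov property at the first visit to $y$ gives $\sum_{L\le2M}\Pr(X_L=y)\le\Gamma\Pr(X^*\ge|y|)$. Consequently, for $i\in\{0,2\}$,
$$\sum_{L\le2M}\ \sum_{y\in m\mathbb Z\setminus\{0\}}|y|^i\Pr(X_L=y)\le\frac{2\Gamma}{m}\,E[(X^*)^{i+1}]. \tag{14}$$
Doob's $L^2$ inequality gives $EX^*\le2M|t-1|+2\sqrt{2Mt}$. Since $|t-1|\le C(1+t)\sqrt{\omega(t)}$, it follows that $\Gamma\,EX^*\le CM(1+t)$. Now (14) with $i=0$ proves (iii).

For (iv), note that each nonzero term $T(t)=e^{1-t}\Pr(X_L=y)$ is a multiple of $t^{L+y}e^{-(L+1)t}$ with $L+y\ge0$. Thus
$$\frac{T''}{T}=\frac{\big(y-L(t-1)-t\big)^2-(L+y)}{t^2}.$$
On the interval in (iv), and for $M<L\le2M$,
$$|L(t-1)+t|\le\sqrt{L/8}+2\le\sqrt{L/2}\le m.$$
For $y=0$ this gives $T''\le-MT/4$, so $P_0''\le-cM$ by (ii).

For $y\in m\mathbb Z\setminus\{0\}$ it gives $T''\le5y^2T$. The fourth central moment of $\mathrm{Poisson}(\mu)$ is $\mu+3\mu^2$, so Doob's $L^4$ inequality yields $E[(X^*)^3]\le CM^{3/2}$ on this interval. The series may be differentiated termwise, being power series times exponentials. Hence (14) with $i=2$ proves the bound on $P_1''$. ∎

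### 3.4 Proofs of the theorems

We use two elementary facts about Erlang laws. The density of $\mathrm{Er}_r$ is $ra_re^{-r\omega(t)}/t$, so
$$\text{the density of }\mathrm{Er}_r\text{ is at least }c\sqrt r\text{ for }|t-1|\le1/(2\sqrt r). \tag{15}$$
Also, the digamma function is at least $\log r-1/r$ at $r$, so
$$\int\log t\ d\mathrm{Er}_r(t)\ge-1/r. \tag{16}$$

**Proof of Theorem 5, lower bound.** We use only the mean and variance of $F$. The argument therefore also covers $F=D$, with $\nu=0$. Let $G\in\mathrm{PH}_r$, and put
$$m=\lfloor n/2\rfloor,\qquad M=\big\lfloor\min\{\nu^{-2},m\sqrt r\}\big\rfloor.$$
Then $\Lambda\le\frac12\log\max\{1,M/r\}+C$. Since $\Delta_n\ge0$, we may assume that $M/r$ exceeds a large absolute constant. In particular $r\le M\le m\sqrt r$, so $M\le m^2$ and Lemma 14 applies.

By (i), (iii), (13) and Stirling's formula,
$$\int P\,dG\le C\sqrt r\int_0^\infty e^{-M\omega(t)}\frac{dt}t+\frac{C\sqrt M}m\le C\sqrt{\frac rM}.$$
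By Chebyshev's inequality, $F$ gives mass at least $3/4$ to the interval $|t-1|\le2/\sqrt M$. Hence, for $0\le\delta\le\frac12\log M$, property (ii) gives
$$\int e^{-\delta t}P\,dF\ge ce^{-\delta(1+2/\sqrt M)}\ge ce^{-\delta}.$$
Lemma 10(b) therefore applies with $\delta=\frac12\log(M/r)-C$. ∎

**Proof of Theorem 5, upper bound.** Let $f$ be the density of $F$. Every log-concave density with mean zero and variance one is at most $Ce^{-c|x|}$ [15]. Hence, with $\kappa=c_0/\nu$ for an absolute constant $c_0>0$,
$$f(t)\le C\kappa e^{-2\kappa|t-1|}. \tag{17}$$
A log-concave density has a nondecreasing hazard rate $z(t)$, and $z\ge f$. Since the mean is one, $1\le t+1/z(t)$ for $t<1$. Thus $f(t)\le1/(1-t)\le e^{2t}$ for $t\le1/2$.

Let $\kappa_0\ge1$ be a large absolute constant. If $\kappa\le\kappa_0$, the last bound and (17) give $e^{-Ct}f(t)\le e^{-t}$ for all $t>0$. Then $\Delta_n(F,\mathrm{Er}_1)\le C$ by Lemma 10(a). So assume $\kappa>\kappa_0$, and put
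$$j=\max\big\{1,\lfloor\min\{\kappa,\sqrt r/3\}\rfloor\big\}.$$

We first construct $G\in\mathrm{PH}_r$ with density
$$g(t)\ge cje^{-j|t-1|}\qquad(t>0). \tag{18}$$
For $j=1$, take $G=\mathrm{Er}_1$. For $j\ge2$, let $Y$ have law $\mathrm{Er}_{4j^2}$, and take the equal mixture of the following two laws.

- The first has density proportional to $e^{jt}\Pr(Y>t)$. It is a mixture of Erlang laws with common rate $4j^2-j$ and at most $4j^2$ phases, so it lies in $\mathrm{PH}_{4j^2}$. Its normalizing constant is at most $E[e^{jY}]/j\le e^{j+1}/j$. By (15), $\Pr(Y>1)\ge c$. This gives (18) for $t\le1$.
- The second is the law of $Y$ plus an independent exponential variable of rate $j$. For $t\ge1$, its density is at least $je^{-j(t-1)-1}\Pr(1-1/j\le Y\le1)$. By (15), this gives (18) for $t\ge1$.

The mixture uses $8j^2+1\le r$ phases.

Now put $K=\min\{\kappa/j,\sqrt{1+n/j}\}\ge1$. Since $j\ge\min\{\kappa,\sqrt r\}/6$, we have $\log K\le\Lambda+C$. We claim that every $h\in\mathcal H_n$ satisfies
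$$\int_{1/2}^\infty h(t)\,\kappa e^{-3\kappa|t-1|/2}\,dt\le CK\int h\,dG. \tag{19}$$
If $K=\kappa/j$, this follows pointwise from (18) and $j\le\kappa$. Otherwise, Lemma 13 with $\eta=1/(4j)$ and (18) give
$$h(t)\le CKe^{j|t-1|}\int h\,dG\qquad(t\ge1/2),$$
and integration proves (19).

Take $\delta=\log K+C_2$ with $C_2>0$. For $t\le1/2$, (17) and (18) give
$$f(t)\le C\kappa e^{-\kappa/2}e^{-\kappa(1-t)}\le g(t)/2,$$
provided that $\kappa_0$ is large. For $t\ge1/2$, we use $0\le\log K\le\kappa/2$ to obtain
$$e^{-\delta t}f(t)\le Ce^{-C_2/2}K^{-1}\kappa e^{-3\kappa|t-1|/2}.$$
By (19), for a large absolute $C_2$, each of the two ranges contributes at most $\frac12\int h\,dG$ to $\int e^{-\delta t}h\,dF$. Lemma 10(a) gives $\Delta_n(F,G)\le\Lambda+C$. When $r=1$, we used $G=\mathrm{Er}_1$ in every case. ∎

**Proof of Theorem 6.** (a) The lower-bound argument for Theorem 5, with $\nu=0$, gives $\Delta_n(D,G)\ge\ell/4-C$. It remains to prove that
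$$\Delta_n(D,G)\ge c\min\{1,n^2/r\}, \tag{20}$$
since the two bounds together imply $\Delta_n(D,G)\ge c\ell$.

We will find a nonzero $h\in\mathcal C_{\lfloor n/2\rfloor}$ such that
$$h(t)\le h(1)\big(1-c\min\{1,n^2(t-1)^2\}\big)\qquad(t>0). \tag{21}$$
By (13), $G$ gives mass at least $1/2$ to $|t-1|\ge c/\sqrt r$. So (21) and Lemma 10(b) imply (20).

Let $m=\lfloor n/2\rfloor$ and $M=\lfloor\epsilon_0^2m^2\rfloor$, where $\epsilon_0$ is a small absolute constant. If $M<1024$, then $n$ is bounded by an absolute constant, and $h(t)=te^{1-t}\in\mathcal C_2$ satisfies (21).

Otherwise, take $P$ from Lemma 14 and put $a=1/(4\sqrt M)\le1/128$. The concave function $1-t-M\omega(t)$ vanishes at $1$. At $1\pm a$ it is at most $a-1/64\le-1/128$, so it satisfies this bound whenever $|t-1|\ge a$. For small $\epsilon_0$, properties (i)–(iv) then give
$$P(t)\le P(1)-c\quad(|t-1|\ge a),\qquad P''(t)\le-cM\quad(|t-1|\le a).$$
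Hence $P$ attains its maximum at some $t^*\in(1-a,1+a)$, and
$$P(t)\le P(t^*)-c\min\{1,M(t-t^*)^2\}\qquad(t>0).$$
Since $P(t^*)\le C$ and $M\ge cn^2$, the function $h(t)=P(t^*t)$ satisfies (21).

(b) Let $h\in\mathcal H_n$. By (7) and (16),
$$h(1)\le e^{8n^2/r}\int h\,d\mathrm{Er}_r.$$
By (15) and Lemma 13 with $\eta=1/(2\sqrt r)$,
$$h(1)\le C(1+n^2/r)^{1/4}\int h\,d\mathrm{Er}_r.$$
Lemma 10(a) gives both bounds.

(c) Put $\kappa=r/T\ge2$. For $t\in[1,T]$, choose a random number of phases in $\{\lfloor\kappa t\rfloor,\lceil\kappa t\rceil\}$ with mean $\kappa t$. Let $S_t$ be the sum of that many independent exponential variables of rate $\kappa$. Then $ES_t=t$, and (16) gives
$$E[\log(S_t/t)]\ge\log\frac{\kappa t-1}{\kappa t}-\frac1{\kappa t-1}\ge-\frac4\kappa.$$
Put $\delta=32n^2/\kappa$. By (7), $E[h(S_t)]\ge e^{-\delta}h(t)\ge e^{-\delta t}h(t)$.

Let $G$ be the mixture of the laws of $S_t$ with respect to $dF(t)$. It is a mixture of Erlang laws with a common rate and at most $r$ phases, so $G\in\mathrm{PH}_r$. Lemma 10(a) completes the proof. ∎

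**Remark 15.** Theorem 6(a) extends to the bounded laws with densities considered in [3]. For any $F$ of mean one, (7) and Lemma 10(a) give $\Delta_n(D,F)\le-8n^2\int\log t\,dF$. Hence, for every $G$,
$$\Delta_n(F,G)\ge\Delta_n(D,G)+8n^2\int\log t\,dF.$$
The lower bound thus holds, with other constants, whenever $F$ has mean one and is supported in a sufficiently short interval around $1$, whose length depends on $n$ and $r$.

## 4. Numerical example

The matrices (3) describe a population with $2m$ phenotypes in two alternating environments, a model of the kind studied in [16, 3]. In each environment one group of $m$ phenotypes develops according to $B$. When the environment changes, that group dies quickly, and only the phenotypes selected by $u_0$ leave offspring in the other group. Lemma 10 gives
$$\Delta_{2m}(D,\mathrm{Er}_r)\ge\log\frac{h(1)}{\int h\,d\mathrm{Er}_r}. \tag{22}$$
We compare two choices of $B$ with $m=50$, that is, $n=100$.

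First, let development be a chain traversed once, so that $h(t)=t^{m-1}e^{-(m-1)t}$. The ratio in (22) is $b_{r+m-1}/b_r$, where $b_k=k^ke^{-k}/(k-1)!$. This is close to $\sqrt{1+(m-1)/r}$. For this family, a number of phases proportional to $n$ already makes the right side of (22) small.

Second, let development be a cycle traversed five times per sojourn on average. Take $B=L(\Pi-I)$ with $L=250$, and let $h$ be a diagonal entry of $e^{Bt}$. With $\zeta=e^{2\pi i/m}$,
$$h(1)=\frac1m\sum_{k=0}^{m-1}e^{L(\zeta^k-1)},\qquad\int h\,d\mathrm{Er}_r\le\frac1m\sum_{k=0}^{m-1}\Big|1-\frac Lr(\zeta^k-1)\Big|^{-r}.$$

Evaluating these formulas gives the following approximate lower bounds from (22).

| Phases $r$ | Chain | Cycle |
|---|---|---|
| 100 | 0.20 | 0.24 |
| 1000 | 0.024 | 0.087 |

Even with a thousand Erlang phases per environment, the model can predict a nonnegative decay rate for a population that actually grows by about nine percent per sojourn. With a single phase, the chain gives a gap of about $2.04$.

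## 5. Conclusion

We have determined, up to absolute constants, the safety margin needed when the exact formulation of [3] is replaced by a phase-type model. The result covers a common sojourn law that is log-concave or constant. For a constant sojourn time and $n\ge4$, the Erlang model is optimal up to a constant factor, and a margin $\varepsilon\le1$ costs $\Theta(n^2/\varepsilon)$ phases. The lower bounds concern models chosen independently of the system matrices. They do not cover models fitted to one given system, or finite programs that do not come from a phase-type law.
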